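\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\GM}{GM}

\begin{document}
\title{Uniform Matrix Recovery from Gaussian Measurements with Subspace Prior Information: The Cost of Small Angles and a Critical Angle}
\author{Claude}
\date{Autonomous unpublished manuscript}
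\maketitle

\begin{abstract}
About $4nr$ Gaussian measurements determine all $n\times n$ matrices of rank $r\ll n$ at once, which is twice their number of degrees of freedom. We ask how many are needed, as $n\to\infty$, when the column and row spaces lie within given principal angles of known subspaces. For small angles we find the threshold to first order and attain it with a greedy algorithm. If $r=o(n)$ and all angle bounds equal a small fixed $\theta$, the threshold is $2nr(1+2\theta+O(\theta^{5/4}))$. Above it the algorithm stably recovers every matrix consistent with the prior, at a linear rate independent of the condition number. Below it no decoder recovers all of them. We also show, for $r=o(\sqrt n)$, that the prior stops saving a constant fraction of the $4nr$ measurements at a critical angle. This angle is exactly $\arcsin(1/4)$ for a prior on one subspace, and lies between $30^\circ$ and $32.8^\circ$ for equally accurate priors on both.
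\end{abstract}

\section{Introduction}
An $n\times n$ matrix $X$ of rank $r\le n/2$ has
\[
d:=r(2n-r)
\]
degrees of freedom. In collaborative filtering, seismic interpolation and channel estimation, one would like to reconstruct $X$ from a comparable number of linear measurements $y=\A(X)\in\R^p$. The benchmark is
\begin{equation}\label{eq:rank}
\min_{Z}\ \rank(Z)\quad\text{s.t.}\quad \A(Z)=y .
\end{equation}
For Gaussian $\A$, this program returns any one fixed $X$ if $p>d$, and it returns all rank-$r$ matrices at once if $p\ge4r(n-r)$ \cite{enp}. A guarantee of the second kind is called \emph{uniform}. It is what the restricted isometry property (RIP) provides, and it remains valid when $X$ depends on $\A$.

Often one also has estimates of the column and row spaces of $X$, whose accuracy is measured by principal angles. Fazael Ardakani, Daei and Haddadi \cite{source} replace $\rank(Z)$ in \eqref{eq:rank} by $\rank(Q_uZQ_v)$, where $Q_u,Q_v$ carry one weight per angle. They apply a greedy method to this problem, aiming at a uniform guarantee under milder requirements on $\A$. However, invertible weights do not change the rank. Moreover, an RIP of order $4r\le n$, as assumed in \cite{source}, forces $p\ge4nr$, because the matrices supported on $4r$ given rows form a space of that dimension. The question behind that work therefore remains: \emph{how many measurements does a prior with given angles save, and can a greedy algorithm collect the saving?}

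\subsection{Contributions}
All results concern uniform recovery from Gaussian measurements, with probability tending to one as $n\to\infty$. Let $\theta_1,\dots,\theta_{2r}$ be the angle bounds.
\begin{enumerate}
\item \textit{A greedy algorithm near the degrees of freedom.} Let $\tan\theta_j\le t$, where $t$ is fixed and below an absolute constant. Our algorithm recovers every matrix consistent with the prior from $d+2\Delta+t^{5/4}d$ measurements. The quantity $\Delta$ is defined in \eqref{eq:Delta} and equals $(1+o(1))\,n\sum_j\tan\theta_j$ when $r=o(n)$.
\item \textit{A matching converse.} Under the same assumptions, $d+2\Delta-t^{5/4}d$ measurements are too few for any decoder. Thus, for fixed rank, a small angle $\theta_j$ costs $2n\theta_j$ measurements to first order.
\item \textit{A critical angle.} Let $r=o(\sqrt n)$. A prior on the row space alone, with fixed angle $\theta$, saves a constant fraction of the $4nr$ measurements if $\sin\theta<1/4$. It saves only $o(nr)$ if $\sin\theta>1/4$. For priors of equal angle on both spaces, the transition lies between $30^\circ$ and $32.8^\circ$. This result is about identifiability and gives no efficient decoder.
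\end{enumerate}

\subsection{Related Works and Key Differences}
Aravkin et al.\ \cite{aravkin} and Eftekhari et al.\ \cite{eyw} incorporate subspace priors through a weighted nuclear norm, and \cite{multi} allows several weights. The uniform guarantees in \cite{eyw,multi} assume an RIP of order $32r$, so they do not reach $p<4nr$ either. Daei et al.\ \cite{daei} choose weights by estimating a statistical dimension. That analysis concerns one fixed matrix and one convex program. Our bounds concern the whole class of matrices, and the lower bounds hold for all decoders.

Without a prior, Eldar et al.\ \cite{enp} prove the bound $4r(n-r)$, and Xu \cite{xu} studies its tightness. Nuclear norm minimization has a uniform guarantee at about $16nr$; see \cite[Sec.~4]{enp}. The arguments in \cite{enp,xu} count dimensions. They cannot detect an angle constraint, because that constraint leaves the dimension unchanged \cite[Remark 4]{eyw}. We know of no earlier matching bounds for the dependence of the uniform threshold on the angles.

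Like ADMiRA \cite{admira}, singular value projection \cite{svp} and the methods of \cite{source}, our algorithm alternates a residual correction with a greedy choice of subspaces. It differs in that the correction is preconditioned and the angles act as constraints, so there are no weights to tune.

The proofs borrow several ideas. Lemma \ref{lem:good} is a net argument in the manner of Milman's proof of Dvoretzky's theorem. Using Gordon's inequality \cite{gordon} at large-deviation scale to improve uniform thresholds is due to Stojnic \cite{stojnic}. The second moment method is applied to random equations in \cite{ms}, and its combination with concentration goes back to Frieze \cite{frieze}.

\subsection{Outline and Notations}
Section \ref{sec:alg} gives the model and the algorithm, and Section \ref{sec:main} states the results. The proofs are in the appendices.

We write $\A(Z)=(\ip{A_i}{Z})_{i\le p}$, where the $A_i$ have independent $N(0,1/d)$ entries. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ the operator norm, and $\|\cdot\|_*$ the nuclear norm. The orthogonal projection onto $\U$ is $P_\U$. The geometric mean over $j=1,\dots,2r$ is $\GM$. The letter $C$ denotes absolute constants that may change from line to line. ``With high probability'' (w.h.p.) means with probability tending to one as $n\to\infty$. The rank and the prior are deterministic and may depend on $n$.

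\section{Algorithm Formulation}\label{sec:alg}
The prior consists of $\widetilde U,\widetilde V\in\R^{n\times r}$, with orthonormal columns $\tilde u_j,\tilde v_j$, and angles $\theta_1,\dots,\theta_{2r}\in(0,\pi/2]$. Put $\Theta_u=\diag(\theta_1,\dots,\theta_r)$ and $\Theta_v=\diag(\theta_{r+1},\dots,\theta_{2r})$.

\begin{defn}
Subspaces $\U,\V\subset\R^n$ of dimension $r$ are \emph{admissible} if
\[
\widetilde U^TP_{\U^\perp}\widetilde U\preceq\sin^2\Theta_u,\qquad
\widetilde V^TP_{\V^\perp}\widetilde V\preceq\sin^2\Theta_v .
\]
The class $\M$ consists of all matrices whose column and row spaces are contained in admissible $\U$ and $\V$, respectively.
\end{defn}

If $\Theta_u=\theta I$, the first condition says that all principal angles between $\U$ and the span of $\widetilde U$ are at most $\theta$. It is void for $\theta=\pi/2$. Unequal angles give each prior direction its own accuracy, as in the multi-weight model of \cite{source}.

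Some decoder recovers every $X\in\M$ from $\A(X)$ if and only if $\A$ is injective on $\M$. Injectivity is governed by the $d$-dimensional spaces
\[
\T(\U,\V):=\{D:\ P_{\U^\perp}DP_{\V^\perp}=0\}.
\]

\begin{lem}\label{lem:secant}
If the column space of $X$ lies in $\U$ and the row space of $X'$ lies in $\V$, then $X-X'\in\T(\U,\V)$. Conversely, if $\U,\V$ are interior points of the admissible sets, every element of $\T(\U,\V)$ is a difference of two elements of $\M$.
\end{lem}
Proof. See Appendix \ref{app:tools}.

In the rest of this section all angles are below $\pi/2$. Choose orthonormal coordinates in which $\widetilde U=\widetilde V=[I_r\ 0]^T$, and split matrices into blocks $Z_{11},Z_{12},Z_{21},Z_{22}$ accordingly. If $\U$ is the range of $[I\ K^T]^T$, then $\widetilde U^TP_\U\widetilde U=(I+K^TK)^{-1}$. Hence $\M$ consists of the matrices
\[
[K,M,L]:=\begin{bmatrix}M&ML^T\\ KM&KML^T\end{bmatrix},\qquad M\in\R^{r\times r},\ K\in\K_u,\ L\in\K_v,
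\]
where
\[
\K_u:=\{K\in\R^{(n-r)\times r}:K^TK\preceq\tan^2\Theta_u\}=\{K'\tan\Theta_u:\|K'\|_{\rm op}\le1\}
\]
and $\K_v$ is defined likewise. These two sets are convex.

Let $\T_0=\{Z:Z_{22}=0\}$, and let $\A_0,\A_1$ be the restrictions of $\A$ to $\T_0$ and to the $22$ block. For $p\ge d$, write the polar decomposition
\[
\A_0=\W\mathcal S,\qquad \mathcal S=(\A_0^*\A_0)^{1/2},\qquad \W:\T_0\to\R^p\ \text{an isometry}.
\]
Each iteration of Algorithm \ref{alg} corrects the three blocks in $\T_0$, selects the admissible subspaces that best explain them, and fills in the fourth block.

\begin{algorithm}[h]
\caption{Greedy recovery with angle constraints}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\A$, $y$, $\widetilde U$, $\widetilde V$, $\Theta_u$, $\Theta_v$
\STATE Compute $\W$ and set $Z^0\gets0$
\FOR{$k=0,1,2,\dots$}
\STATE $z\gets P_{\T_0}Z^k+\frac1{12}\W^*(y-\A(Z^k))$
\STATE $K\gets$ any minimizer of $\|z_{21}-Kz_{11}\|$ over $\K_u$
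\STATE $L\gets$ any minimizer of $\|z_{12}-z_{11}L^T\|$ over $\K_v$
\STATE $Z^{k+1}\gets[K,z_{11},L]$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Step 1 is one singular value decomposition of a $p\times d$ matrix. In step 4 the columns of $K$ may be taken in the range of $z_{21}$, so this is a convex least squares problem in an $r\times r$ variable. The same holds for step 5.

\section{Main Results}\label{sec:main}
Let $G_1\in\R^{(n-r)\times(n-r)}$ and $G_2\in\R^{(n-r)\times r}$ be independent standard Gaussian matrices, and define
\begin{equation}\label{eq:Delta}
\Delta:=\E\|G_1G_2\tan\Theta_u\|_*+\E\|G_1G_2\tan\Theta_v\|_* .
\end{equation}
Appendix \ref{app:tools} shows that
\begin{equation}\label{eq:Dbounds}
(\sqrt{n-r}-\sqrt r)^2\sum_j\tan\theta_j\ \le\ \Delta\ \le\ (n-r)\sum_j\tan\theta_j .
\end{equation}

\begin{thm}\label{thm:alg}
There is an absolute constant $t_0>0$ with the following property. Fix $t\in(0,t_0]$ and put $\eps=t^{5/4}$. Let $1\le r\le n/2$ and $\tan\theta_j\le t$ for all $j$. Suppose that
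\[
p\ \ge\ d+2\Delta+\eps d ,
\]
and run Algorithm \ref{alg} on the first $\min\{p,\lfloor(1+3t)d\rfloor\}$ measurements. Then w.h.p., simultaneously for all $X\in\M$, all $y=\A(X)+e$ and all $k$,
\[
\|Z^k-X\|\le2\,(1-\eps/100)^k\|X\|+10\,\eps^{-1}\|e\| .
\]
\end{thm}
Proof. See Appendix \ref{app:alg}.

\begin{thm}\label{thm:conv}
Let $t,\eps,r$ and the angles be as in Theorem \ref{thm:alg}. If
\[
p\ \le\ d+2\Delta-\eps d ,
\]
then w.h.p.\ there are $X\ne X'$ in $\M$ with $\A(X)=\A(X')$.
\end{thm}
Proof. See Appendix \ref{app:conv}.

\begin{rem}
Let $r=o(n)$, let all angles equal a small fixed $\theta$, and take $t=\tan\theta$. By \eqref{eq:Dbounds}, both bounds are $2nr(1+2\theta+O(\theta^{5/4}))$. To first order in $\theta$, therefore, unlimited computation does no better than Algorithm \ref{alg}. A fixed matrix needs only $d+1$ measurements, so $2\Delta$ is the price of uniformity.
\end{rem}

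We now turn to large angles, where the prior is compared with the bound $4r(n-r)$ that holds without it.

\begin{thm}\label{thm:crit}
Let $r=o(\sqrt n)$, and let all $\theta_j\ge\theta_0$ for a fixed $\theta_0>0$.
\begin{enumerate}
\item[(a)] If $\limsup\GM(\sin\theta_j)<1/2$, there is $\eta>0$ such that for $p\ge(4-\eta)nr$ the operator $\A$ is w.h.p.\ injective on $\M$.
\item[(b)] Suppose that one of the following holds:
\begin{enumerate}
\item[(b1)] $\liminf\GM(1-\cos^4\theta_j)>1/2$;
\item[(b2)] $\Theta_u=\frac\pi2I$ and $\Theta_v=\theta I$, with $\theta$ fixed and $\sin\theta>1/4$.
\end{enumerate}
Then for every fixed $\eta>0$ and $p\le(4-\eta)nr$, the operator $\A$ is w.h.p.\ not injective on $\M$.
\end{enumerate}
\end{thm}
Proof. See Appendices \ref{app:a} and \ref{app:b}.

\begin{rem}
For a prior of angle $\theta$ on the row space alone, $\GM(\sin\theta_j)=\sqrt{\sin\theta}$. Parts (a) and (b2) then give the exact critical angle $\arcsin(1/4)\approx14.5^\circ$. If all $2r$ angles equal $\theta$, the prior saves a constant fraction for $\theta<30^\circ$, and only $o(nr)$ measurements for $\theta>\arccos(2^{-1/4})\approx32.77^\circ$.
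\end{rem}

\begin{rem}
The experiments in \cite{source} report gains for individual matrices from priors that are nearly orthogonal to the truth. Such priors do not lower the uniform threshold below $(4-o(1))nr$ when $r=o(\sqrt n)$. The colliding matrices in Appendix \ref{app:b} have principal angles within $o(1)$ of those used in the construction. They therefore exist even if all angles are known to lie between, say, $88^\circ$ and $90^\circ$.
\end{rem}

\begin{rem}
The constant $t_0$ given by our proof is small and has not been optimized. We do not determine the threshold at intermediate angles, or the exact critical angle for equal priors on both spaces.
\end{rem}

\appendices
\section{Standard Tools and Proof of Lemma \ref{lem:secant}}\label{app:tools}
We use concentration of Lipschitz functions in Gauss space and on the sphere, the Marchenko--Pastur law, and the following facts.

\emph{Singular values} \cite{ds}. A standard Gaussian $a\times b$ matrix with $a\ge b$ has $\E\sigma_{\min}\ge\sqrt a-\sqrt b$ and $\E\sigma_{\max}\le\sqrt a+\sqrt b$. Both singular values are $1$-Lipschitz functions of the matrix.

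\emph{Gaussian comparison} \cite{gordon}. Let $\mathcal D$ be a compact set of matrices of unit norm. Let $G\in\R^{n\times n}$, $g\in\R^p$ and $g_0\in\R$ be standard Gaussian, independent of each other and of $\A$. Put $w=\max_{D\in\mathcal D}\ip GD$. Then $\E\max_{\mathcal D}\sqrt d\,\|\A(D)\|\le\sqrt p+\E w$, and for every real $c$,
\begin{equation}\label{eq:gordon}
\PP\Big\{\min_{D\in\mathcal D}\sqrt d\,\|\A(D)\|+g_0<c\Big\}\le\PP\{\|g\|-w<c\}.
\end{equation}
For matrices of rank at most $2r$ we have $\E w\le2\sqrt{2nr}$. So w.h.p.
\begin{equation}\label{eq:upper}
\sqrt d\,\|\A(Z)\|\le(\sqrt p+3\sqrt{nr})\|Z\|\quad\text{whenever }\rank Z\le2r .
\end{equation}

\emph{Random frames} \cite[Sec.~3.3]{muirhead}. Let $F,F'$ be $N\times k$ with orthonormal columns, $N\ge2k$, where $F'$ is uniformly distributed and independent of $F$. Put $\Lambda=I-F^TF'F'^TF$. On $0\prec\Lambda\prec I$, this matrix has density proportional to
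\[
(\det\Lambda)^{(N-2k-1)/2}\det(I-\Lambda)^{-1/2}.
\]
Also, $\det\Lambda$ is a product of independent $\mathrm{Beta}(\frac{N-k-i+1}2,\frac k2)$ variables, $i=1,\dots,k$.

\begin{lem}\label{lem:beta}
For $0\le b\le(N-2k)/2$ and $0<\tau<1$,
\[
\E(\det\Lambda)^{-b}\le\Big(\frac{N-2k+1}{N-2k+1-2b}\Big)^{k^2},\qquad
\PP\{\Lambda\preceq\tau^2I\}\ge N^{-k}\tau^{Nk}.
\]
\end{lem}
\begin{proof}
A $\mathrm{Beta}(\alpha,k/2)$ variable stochastically dominates a $\mathrm{Beta}(\alpha,k)$ variable. The moment of order $-b$ of the latter is $\prod_{i=0}^{k-1}\frac{\alpha+i}{\alpha+i-b}\le(\frac\alpha{\alpha-b})^k$. The first bound follows since $\alpha\ge(N-2k+1)/2$.

Rescaling $\Lambda$ by $\tau^2$ in the density gives
\[
\PP\{\Lambda\preceq\tau^2I\}=\tau^{k(N-k)}\,\E\frac{\det(I-\Lambda)^{1/2}}{\det(I-\tau^2\Lambda)^{1/2}}\ge\tau^{Nk}\,\E\det(F^TF')^2 .
\]
The last expectation is $1/\binom Nk$ by symmetry and the Cauchy--Binet formula.
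\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:secant}]
The first claim holds because $P_{\U^\perp}X=0$ and $X'P_{\V^\perp}=0$. For the second, write $D=UB_1^T+B_2V^T$, where $U,V$ are bases of $\U,\V$. Then
\[
D=U(\lambda V+B_1)^T-(\lambda U-B_2)V^T .
\]
As $\lambda\to\infty$, the column and row spaces of both terms tend to $\U$ and $\V$. So both terms lie in $\M$ for large $\lambda$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:Dbounds}]
The nuclear norm is at most the sum of the column norms, and each column of $G_1G_2$ has expected norm at most $n-r$. For the lower bound, let $O$ be an orthonormal basis of the range of $G_2$. Then
\[
\|G_1G_2\tan\Theta_u\|_*\ge\sigma_{\min}(G_1O)\,\sigma_{\min}(G_2)\operatorname{tr}\tan\Theta_u ,
\]
and $G_1O$, $G_2$ are independent standard Gaussian $(n-r)\times r$ matrices.
\end{proof}

\section{The Nearly Singular Directions of $\A_0$}\label{app:good}
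In Appendices \ref{app:good}--\ref{app:conv} we set
\[
\tau=t^{2/3},\qquad\delta=t^{4/3}\sqrt{\log(1/t)},\qquad\omega=\Delta/d,\qquad\sigma=\sigma_{\min}(\A_0).
\]
By \eqref{eq:Dbounds}, $\omega\le t$. We take $t_0$ so small that $\delta/\eps$ and $t/\tau$ are below any absolute constant required.

For $h\in\T_0$, $K\in\K_u$ and $L\in\K_v$, define the $22$ blocks
\[
\Gamma^0_{K,L}(h)=Kh_{12}+h_{21}L^T,\qquad\Gamma_{K,L}(h)=\Gamma^0_{K,L}(h)-Kh_{11}L^T .
\]
Both have rank at most $2r$ and norm at most $2t\|h\|$. Let $\U,\V$ be the subspaces with parameters $K,L$. Expanding the equation $[-K\ \ I]\,D\,[-L\ \ I]^T=0$ gives
\begin{equation}\label{eq:graph}
D\in\T(\U,\V)\iff D_{22}=\Gamma_{K,L}(P_{\T_0}D).
\end{equation}
Thus a collision occurs when $\A_1\Gamma_{K,L}(h)$ cancels $\A_0h$. The next lemma shows that, on the nearly singular directions of $\A_0$, the largest available cancellation is about $\omega\|h\|$. This is why both theorems change at $\sigma\approx\omega$.

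Let $E\subset\T_0$ be spanned by the eigenvectors of $\mathcal S$ with eigenvalue at most $\tau$, and let $E^\perp$ be its complement in $\T_0$. Put $Y=(\A_0E^\perp)^\perp\subset\R^p$. Then $\A_0E$ and $\W E$ lie in $Y$. Define
\[
\varphi(G,h):=\max_{K\in\K_u,\,L\in\K_v}\ip G{\Gamma^0_{K,L}(h)}=\|Gh_{12}^T\tan\Theta_u\|_*+\|G^Th_{21}\tan\Theta_v\|_* ,
\]
which is a seminorm in each argument.

\begin{lem}\label{lem:good}
If $d\le p\le(1+3t)d$, the following hold w.h.p.
\begin{enumerate}
\item[(i)] $\|\A_0\|_{\rm op}\le3$ and $|\sigma-(\sqrt{p/d}-1)|\le\delta$.
\item[(ii)] $\|\A_1Z\|\le4\|Z\|$ whenever $\rank Z\le2r$.
\item[(iii)] $|\varphi(\A_1^*\xi,h)-\omega|\le C\delta$ for all unit vectors $\xi\in Y$, $h\in E$.
\end{enumerate}
\end{lem}
\begin{proof}
Part (i) follows from the singular value bounds and, for the upper bound on $\sigma$, the Marchenko--Pastur law along subsequences on which $p/d$ converges. Part (ii) follows from \eqref{eq:upper}, since $p\le2d$ and $d\ge3nr/2$.

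For (iii), note first that the singular values of a $d\times d$ submatrix of $\A_0$ have limiting density at most $2/\pi$. Adding rows only increases them. So w.h.p.\ $\dim E\le\tau d$ and $\dim Y=p-d+\dim E\le2\tau d$.

By rotation invariance we may write $\A_0=\A_0'O^T$, where $O$ is a uniform orthogonal map of $\T_0$, independent of $\A_0'$ and $\A_1$. Condition on $\A_0'$. Then $Y$ is fixed and $E=OE'$ with $E'$ fixed. For fixed unit vectors $\xi\in Y$ and $h'\in E'$, the vector $h=Oh'$ is uniform on the sphere of $\T_0$, and $\A_1^*\xi=G/\sqrt d$ with $G$ standard Gaussian and independent of $h$.

Put $\psi(h)=\E_G\,\varphi(G,h)/\sqrt d$. This is a seminorm. Bounding nuclear norms by sums of column norms gives
\[
\psi(h)\le t\sqrt{2r(n-r)/d}\,\|h\|\le t\|h\| .
\]
For a standard Gaussian $g\in\T_0$ we have $\E\psi(g)=\Delta/\sqrt d$. Hence the mean of $\psi$ on the sphere is $\Delta/(\sqrt d\,\E\|g\|)=\omega(1+O(1/d))$. For unit $h$, the function $\varphi(\cdot,h)$ is $2t$-Lipschitz. Concentration in $G$ and then in $h$ yields
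\[
\PP\{|\varphi(\A_1^*\xi,h)-\omega|>Ctx+Ct/d\}\le4e^{-dx^2}.
\]
Take $x^2=4\tau\log(3/t)$, so that $tx\le C\delta$. Choose $t$-nets of the unit spheres of $Y$ and $E'$. They contain at most $(3/t)^{3\tau d}$ pairs, so a union bound proves (iii) on the nets. By (ii), $\varphi(\A_1^*\xi,h)\le8t\|\xi\|\|h\|$ for all $\xi,h$. Passing to the whole spheres therefore costs at most $16t^2\le C\delta$.
\end{proof}

\section{Proof of Theorem \ref{thm:alg}}\label{app:alg}
For large $n$, the number $p$ of measurements used satisfies $2\omega+\eps\le p/d-1\le3t$. We work on the event of Lemma \ref{lem:good}, which does not depend on $X$ or $e$. By (i),
\begin{equation}\label{eq:gap}
\sigma\ge\omega+\eps/2-C\delta .
\end{equation}
Fix $X=[K_*,M_*,L_*]$ and define a Euclidean norm on $\T_0$ by
\[
\|h\|_X^2=\|h_{11}\|^2+\|h_{21}-K_*h_{11}\|^2+\|h_{12}-h_{11}L_*^T\|^2 .
\]
Since $\|K_*\|_{\rm op},\|L_*\|_{\rm op}\le t$, its inner product satisfies
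\begin{equation}\label{eq:norms}
|\ip h{h'}_X-\ip h{h'}|\le5t\|h\|\|h'\| .
\end{equation}

\emph{Steps 4--6 do not increase the error.} For any $z\in\T_0$,
\[
\|z-P_{\T_0}X\|_X^2=\|z_{11}-M_*\|^2+\|z_{21}-K_*z_{11}\|^2+\|z_{12}-z_{11}L_*^T\|^2 .
\]
These steps keep $z_{11}$. They replace $z_{21}$ by its projection onto the convex set $\K_uz_{11}$, which contains $K_*z_{11}$. So the second term does not increase, and likewise the third.

\emph{Step 3 contracts.} Let $Z^k=[K,M,L]$ and $h=P_{\T_0}(Z^k-X)$. By Lemma \ref{lem:secant} and \eqref{eq:graph}, $(Z^k-X)_{22}=\Gamma(h)$, where $\Gamma:=\Gamma_{K,L_*}$. Thus
\[
z-P_{\T_0}X=h-\tfrac1{12}v+\tfrac1{12}\W^*e,\qquad v:=\mathcal Sh+\W^*\A_1\Gamma(h).
\]
Write $h=h^-+h^+$ with $h^-\in E$ and $h^+\in E^\perp$. Put $q=\ip{h^+}{\mathcal Sh^+}\ge\tau\|h^+\|^2$. By (iii), and by (ii) for the term $Kh_{11}^-L_*^T$,
\[
|\ip{\W h^-}{\A_1\Gamma(h^-)}|\le(\omega+C\delta)\|h^-\|^2 .
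\]
By (ii), the other three terms of $\ip{\W h}{\A_1\Gamma(h)}$ have total absolute value at most
\[
16t\|h^-\|\|h^+\|+8t\|h^+\|^2\le\tfrac14q+C(t^2/\tau)\|h^-\|^2 .
\]
We have $\ip h{\mathcal Sh}\ge\sigma\|h^-\|^2+q$ and $t^2/\tau\le\delta$. With \eqref{eq:gap} and $\eps/3\le\tau/8$, this gives
\[
\ip hv\ge\tfrac\eps3\|h^-\|^2+\tfrac34q\ge\tfrac\eps3\|h\|^2+\tfrac58q .
\]
Next, $\mathcal S^2\preceq3\mathcal S$ and (ii) give $\|v\|\le2\tau\|h\|+\sqrt{3q}$. Hence $5t\|h\|\|v\|\le C\delta\|h\|^2+q/8$, and \eqref{eq:norms} yields
\[
\ip hv_X\ge\tfrac\eps4\|h\|^2+\tfrac12q,\qquad\|v\|_X^2\le16\tau^2\|h\|^2+12q .
\]
When we expand the square, the terms in $q$ cancel. Since $\tau^2\le\delta$,
\[
\|h-\tfrac1{12}v\|_X^2\le\|h\|_X^2-\Big(\frac\eps{24}-\frac{\tau^2}9\Big)\|h\|^2\le\Big(1-\frac\eps{50}\Big)\|h\|_X^2 .
\]

Consequently $h^k=P_{\T_0}(Z^k-X)$ satisfies
\[
\|h^{k+1}\|_X\le(1-\eps/100)\|h^k\|_X+\tfrac1{12}(1+Ct)\|e\| .
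\]
Summing this recursion proves the theorem, because $\|h^0\|_X\le(1+Ct)\|X\|$ and $\|Z^k-X\|\le(1+Ct)\|h^k\|_X$. \hfill$\square$

\section{Proof of Theorem \ref{thm:conv}}\label{app:conv}
If $p<d$, then $\A_0$ has a nonzero kernel and Lemma \ref{lem:secant} applies to $\T_0$. Otherwise we work on the event of Lemma \ref{lem:good}, where
\[
\sigma\le\tfrac12(p/d-1)+\delta\le\omega-\eps/2+\delta .
\]
Let $h^0$ be a unit vector with $\|\A_0h^0\|=\sigma$. Then $h^0\in E$ and $\A_0h^0\in Y$.

Put $\mathcal C=(1-t)(\K_u\times\K_v)$, and consider the linear map
\[
\mathcal L(K,L)=P_Y\A_1\Gamma^0_{K,L}(h^0).
\]
The compact convex set $\mathcal L(\mathcal C)\subset Y$ has support function $\xi\mapsto(1-t)\varphi(\A_1^*\xi,h^0)$. By (iii), it contains the ball of radius $\omega-C\delta$ about the origin of $Y$.

Let $\mathcal B$ be the ball of radius $16t/\tau\le1$ in $E^\perp$. To each $(\beta,K,L)\in\mathcal B\times\mathcal C$, assign the set of all $(\beta',K',L')\in\mathcal B\times\mathcal C$ that satisfy
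\begin{align}
\A_0\beta'&=-P_{Y^\perp}\A_1\Gamma_{K,L}(h^0+\beta),\label{eq:fp1}\\
\mathcal L(K',L')&=-\A_0h^0-P_Y\A_1\big(\Gamma_{K,L}(\beta)-Kh^0_{11}L^T\big).\label{eq:fp2}
\end{align}
The right side of \eqref{eq:fp1} has norm at most $16t$. Since $\A_0$ maps $E^\perp$ onto $Y^\perp$ with inverse of norm at most $1/\tau$, this equation has a solution in $\mathcal B$. The right side of \eqref{eq:fp2} lies in $Y$ and has norm at most
\[
\sigma+128t^2/\tau+4t^2\le\omega-\eps/3 ,
\]
so this equation has a solution in $\mathcal C$.

The assigned sets are thus nonempty and convex, and the assignment has closed graph. Kakutani's theorem gives a fixed point. Adding \eqref{eq:fp1} and \eqref{eq:fp2} at that point shows that $h=h^0+\beta\ne0$ satisfies
\[
\A_0h+\A_1\Gamma_{K,L}(h)=0 .
\]
By \eqref{eq:graph}, $\ker\A$ contains a nonzero element of $\T(\U,\V)$, where $\U,\V$ have parameters $K,L$. These are interior points because $(K,L)\in\mathcal C$ and all angles are positive. Lemma \ref{lem:secant} completes the proof. \hfill$\square$

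\section{Proof of Theorem \ref{thm:crit}(a)}\label{app:a}
Let $\mathcal D$ be the compact set of unit-norm matrices that lie in $\T(\U,\V)$ for some admissible pair. By Lemma \ref{lem:secant}, it suffices to show that
\[
\pi_n:=\PP\{\ker\A\cap\mathcal D\ne\emptyset\}\to0
\]
for $p=\lceil(4-\eta)nr\rceil$. In the notation of \eqref{eq:gordon}, $w=\max\|P_{\T(\U,\V)}G\|$, the maximum being over admissible pairs. Here $\tau\in(0,1)$ is a new small constant. Put $\gamma=(1-\tau^2)/2$ and $\kappa=(1-\tau^2)^2/2$.

\emph{An exponential moment of $w^2$.} Fix $G$ and a maximizing pair $(\U,\V)$. Draw $\U'$ from the uniform probability measure $\mu$ on $r$-dimensional subspaces, conditioned on $\|P_{\U'}-P_\U\|_{\rm op}\le\tau$. Draw $\V'$ independently in the same way around $\V$. The law of $\U'$ is invariant under the reflection $P_\U-P_{\U^\perp}$. So $\E P_{\U'^\perp}$ is block diagonal, and
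\[
\E P_{\U'^\perp}\preceq\tau^2P_\U+P_{\U^\perp}.
\]
The same holds for $\V'$. Averaging over $\U',\V'$ therefore gives
\[
\E\|P_{\T(\U',\V')}G\|^2=\|G\|^2-\operatorname{tr}\big[(\E P_{\U'^\perp})\,G\,(\E P_{\V'^\perp})\,G^T\big]\ge(1-\tau^2)w^2 .
\]

Every such $\U'$ satisfies $\widetilde U^TP_{\U'^\perp}\widetilde U\preceq\sin^2\Theta_u+\tau I$, and similarly for $\V'$. Let $\mathcal N$ be the deterministic set of pairs that satisfy these two inequalities. By Lemma \ref{lem:beta}, each conditioning event has measure at least $n^{-r}\tau^{nr}$. Jensen's inequality now gives
\[
e^{\kappa w^2}\le n^{2r}\tau^{-2nr}\int_{\mathcal N}\exp\big(\gamma\|P_{\T(\U',\V')}G\|^2\big)\,d\mu(\U')\,d\mu(\V').
\]
For a fixed pair, the expectation of the integrand over $G$ is $(1-2\gamma)^{-d/2}\le\tau^{-2nr}$. Put $g_\tau=\GM(\sin^2\theta_j+\tau)$. Markov's inequality and Lemma \ref{lem:beta}, with $b=(n-2r)/2$, give
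\[
(\mu\otimes\mu)(\mathcal N)\le n^{2r^2}g_\tau^{\,r(n-2r)}.
\]
Hence
\begin{equation}\label{eq:mgf}
\E e^{\kappa w^2}\le e^{o(nr)}(g_\tau\tau^{-4})^{nr}.
\end{equation}

\emph{Comparison.} Apply \eqref{eq:gordon} with $c=-\lambda$, where $\lambda=\sqrt{p/(2\tau^2)}$:
\[
\pi_n\,\PP\{g_0<-\lambda\}\le\PP\{w>\lambda+\|g\|\}\le\E e^{\kappa w^2}\;e^{-\kappa\lambda^2}\;\E e^{-2\kappa\lambda\|g\|}.
\]
For $b>0$, polar coordinates and Stirling's formula give
\[
\E e^{-b\|g\|}\le(2\pi)^{-p/2}\int_{\R^p}e^{-b\|x\|}dx\le C\Big(\frac p{eb^2}\Big)^{p/2}.
\]
Also $\PP\{g_0<-\lambda\}=e^{-\lambda^2/2-o(nr)}$ and $(\frac12-\kappa)\lambda^2\le p/2$. Combining these bounds with \eqref{eq:mgf},
\[
\pi_n\le e^{o(nr)}\left[\frac{4g_\tau}{(1-\tau^2)^8}\Big(\frac{(1-\tau^2)^2}{\sqrt2\,\tau}\Big)^{\eta}\right]^{nr}.
\]
Finally, $g_\tau\le\GM(\sin\theta_j)^2(1+\tau/\sin^2\theta_0)$. By hypothesis we can choose first $\tau$ and then $\eta$ so that the bracket is at most a constant below $1$ for large $n$. \hfill$\square$

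\section{Proof of Theorem \ref{thm:crit}(b)}\label{app:b}
Rescale $\A$ to have $N(0,1)$ entries. We may assume $\eta<1$ and $p=\lfloor(4-\eta)nr\rfloor$. We find an approximate kernel element by a second moment argument and then correct it to an exact one.

\subsection{A random difference of two admissible matrices}
Choose numbers $s_j\in(0,1]$ as follows, and put $c_j=\sqrt{1-s_j^2}$.
\begin{itemize}
\item In case (b1), $s_j^2=(1-\gamma)\sin^2\theta_j$. Then $1-c_j^4\ge(1-\gamma)(1-\cos^4\theta_j)$, so we can fix $\gamma>0$ with $\GM(1-c_j^4)\ge1/2$ for large $n$.
\item In case (b2), $s_j=1$ for $j\le r$ and $s_j=1/4$ for $j>r$.
\end{itemize}
Let $F=[f_1,\dots,f_{2r}]$ and $H=[h_1,\dots,h_{2r}]$ be independent uniform orthonormal frames, orthogonal to $\widetilde U$ and to $\widetilde V$ respectively. Define $\Phi,\Psi\in\R^{n\times2r}$ by their columns:
\[
(\phi_j,\psi_j)=\begin{cases}(c_j\tilde u_j+s_jf_j,\ h_j),&j\le r,\\ (f_j,\ c_j\tilde v_{j-r}+s_jh_j),&j>r.\end{cases}
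\]
Both have orthonormal columns. Let $D=\Phi\Psi^T$, so that $\|D\|^2=2r$. Primes denote an independent copy, and $\rho:=\ip D{D'}/(2r)$.

\begin{lem}\label{lem:overlap}
For all realizations of the frames,
\[
\Pi:=\det(I-F^TF'F'^TF)\,\det(I-H^TH'H'^TH)\le(1-\rho^2)^{4r}.
\]
\end{lem}
\begin{proof}
For $j\le r$ put $x_j=\|F'^Tf_j\|$ and $z_j=\|H'^Th_j\|$. For $j>r$ exchange these two definitions. Let $R_j=c_j^2+s_j^2x_j$.

For $j\le r$ we have $\|\Psi'^T\psi_j\|\le z_j$. With $u=\ip{f_j}{f_j'}\le x_j$, we also have
\[
\|\Phi'^T\phi_j\|^2\le(c_j^2+s_j^2u)^2+s_j^2(x_j^2-u^2)\le R_j^2 ,
\]
since the middle expression has derivative $2c_j^2s_j^2(1-u)\ge0$ in $u$. The case $j>r$ is symmetric. Let $R^2$ and $z^2$ be the averages of $R_j^2$ and $z_j^2$. Then
\[
|\rho|=\frac1{2r}\Big|\sum_j\ip{\Phi'^T\phi_j}{\Psi'^T\psi_j}\Big|\le Rz .
\]
Hadamard's inequality and the AM--GM inequality give
\[
\Pi^{1/(2r)}\le m\,(1-z^2),\qquad m:=\GM(1-x_j^2)\le1 .
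\]
It remains to prove $m(1-z^2)\le(1-R^2z^2)^2$. If $R^2\le1/2$, the right side is at least $1-z^2$ and we are done. Otherwise put $a=2(1-R^2)\in[0,1)$. Then
\[
(1-R^2z^2)^2=\big((1-R^2)+R^2(1-z^2)\big)^2\ge a(2-a)(1-z^2).
\]
So it suffices to show that $m\le a(2-a)$.

\emph{Case (b1).} By concavity in $x_j$, $1-R_j^2\ge(1-c_j^4)(1-x_j)$. With $b=\GM(1-x_j)$, the AM--GM inequality gives $a\ge2\GM(1-c_j^4)\,b\ge b$. It also gives $\GM(1+x_j)\le2-b$. Thus $m\le b(2-b)\le a(2-a)$.

\emph{Case (b2).} Put $\alpha_j=1-R_j^2$. Let $a_1,a_2$ be its averages over $j\le r$ and $j>r$, so that $a=a_1+a_2$. For $j\le r$ we have $1-x_j^2=\alpha_j$. For $j>r$ we have $R_j=(15+x_j)/16$, so
\[
1-x_j^2=16\alpha_j\Big(1-\frac{15\alpha_j}{(1+R_j)^2}\Big)\le16\Big(\alpha_j-\frac{15}4\alpha_j^2\Big)\le16\Big(\nu^2\alpha_j+\frac{(1-\nu^2)^2}{15}\Big)
\]
for every $\nu>0$. By the AM--GM inequality,
\[
m\le4\sqrt{a_1\Big(\nu^2a_2+\frac{(1-\nu^2)^2}{15}\Big)}\le2\nu a+\frac{2(1-\nu^2)^2}{15\nu}.
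\]
Take $\nu=1-3a/4\in[1/4,1]$, for which $(1+\nu)^2/\nu\le25/4$. Then
\[
m\le2a-\tfrac32a^2+\tfrac{15}{32}a^2\le a(2-a).\qedhere
\]
\end{proof}

\subsection{An approximate kernel element}
Given $\Phi,\Psi$, consider the linear map
\[
J(\xi,\zeta)=\A(\xi\Psi^T+\Phi\zeta^T),\qquad\Phi^T\xi=0,\quad\Psi^T\zeta=0,
\]
whose domain has dimension $4r(n-2r)$. The map $(\xi,\zeta)\mapsto\xi\Psi^T+\Phi\zeta^T$ is an isometry, and its range is orthogonal to $D$. Let $\mathcal E$ be the closed set of operators for which some realization of $(\Phi,\Psi)$ satisfies
\[
\|\A(D)\|\le3\sqrt r,\qquad\sigma_p(J)\ge\tfrac\eta8\sqrt{nr},
\]
where $\sigma_p$ is the $p$th largest singular value.

Let $\mathbb Q_D$ be the law obtained from $\PP$ by reducing the variance of each $A_i$ in the direction $D$ from $1$ to $1/p$. Let $\mathbb Q$ be its average over $D$. Under $\mathbb Q_D$, the map $J$ is still a standard Gaussian matrix, and $\|\A(D)\|^2/(2r)\to1$ in probability. Since $2-\sqrt{4-\eta}\ge\eta/4$, the singular value bounds give $\mathbb Q(\mathcal E)\to1$.

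The Gaussian integral for the spiked Wishart model \cite{pwbm} reads
\[
\E_\PP\Big[\frac{d\mathbb Q_D}{d\PP}\frac{d\mathbb Q_{D'}}{d\PP}\Big]=\big(1-(1-1/p)^2\rho^2\big)^{-p/2}\le(1-\rho^2)^{-p/2}.
\]
Apply Lemma \ref{lem:overlap}, and then Lemma \ref{lem:beta} with $N=n-r$, $k=2r$ and $b=p/(8r)\le(1-\eta/4)n/2$. For large $n$,
\[
\E_\PP\Big(\frac{d\mathbb Q}{d\PP}\Big)^2\le\E\,\Pi^{-p/(8r)}\le(8/\eta)^{8r^2}.
\]
By the Cauchy--Schwarz inequality, $\PP(\mathcal E)\ge\frac14(8/\eta)^{-8r^2}$.

Let $f(\A)$ be the Frobenius distance from $\A$ to $\mathcal E$. It is $1$-Lipschitz and vanishes on $\mathcal E$, so $\PP(\mathcal E)\le e^{-(\E f)^2/2}$. Thus $\E f=O(r)=o(\sqrt n)$, and by Markov's inequality $f=o(\sqrt n)$ w.h.p. Consequently, w.h.p.\ some realization of $(\Phi,\Psi)$ satisfies, for the actual operator,
\[
\|\A(\Phi\Psi^T)\|=o(\sqrt{nr}),\qquad\sigma_p(J)\ge\tfrac\eta9\sqrt{nr}.
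\]

\subsection{An exact kernel element}
By \eqref{eq:upper}, w.h.p.\ $\|\A(\xi\zeta^T)\|\le5\sqrt{nr}\,\|\xi\|\|\zeta\|$ for all $\xi,\zeta$. Let $J^\dagger$ be the pseudo-inverse of $J$. The continuous map
\[
(\xi,\zeta)\mapsto-J^\dagger\A(\Phi\Psi^T+\xi\zeta^T)
\]
has values of norm at most $o(1)+(45/\eta)\|(\xi,\zeta)\|^2$. It therefore preserves a ball of radius $o(1)$, and Brouwer's theorem gives a fixed point there. As $JJ^\dagger=I$, this point satisfies
\[
\A\big((\Phi+\xi)(\Psi+\zeta)^T\big)=0 .
\]

Both factors have full column rank, so their product is nonzero. It lies in $\T(\U,\V)$, where $\U$ is spanned by the first $r$ columns of $\Phi+\xi$ and $\V$ by the last $r$ columns of $\Psi+\zeta$. In operator norm,
\[
\widetilde U^TP_{\U^\perp}\widetilde U=\diag(s_j^2)_{j\le r}+o(1),\qquad
\widetilde V^TP_{\V^\perp}\widetilde V=\diag(s_j^2)_{j>r}+o(1).
\]
In case (b1), $\sin^2\theta_j-s_j^2\ge\gamma\sin^2\theta_0$ for all $j$. In case (b2), every $\U$ is admissible and $\sin^2\theta>1/16$. In both cases $\U$ and $\V$ are interior points for large $n$. Lemma \ref{lem:secant} then gives two distinct elements of $\M$ with the same measurements. \hfill$\square$

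\end{document}
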